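\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{rem}{Remark}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{On Groups Satisfying All Linear Rank Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Markin, Thomas and Oggier proved that groups of order $pq$ satisfy ten linear rank inequalities in five subgroups, and left the order $p^2q$ open. We prove that a finite group satisfies every linear rank inequality, in any number of subgroups, if it is metacyclic, or if its order is squarefree or divides $p^2q^2$ or $p^4$, for $p,q$ distinct primes. Every other pattern of prime exponents admits a violator for some choice of the primes. The main step is a necessary and sufficient criterion for groups having a normal subgroup $E\times C$ with cyclic quotient, where $E$ is elementary abelian and $C$ is cyclic of coprime order. We also show that $S_4$ is the only violator of order less than $32$.
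\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\ldots,X_n$ be discrete random variables. Their \emph{entropy vector} $h$ records the joint Shannon entropy $h(\Ac)=H(X_i,~i\in\Ac)$ for each nonempty $\Ac\subseteq\{1,\ldots,n\}$.

Subgroups $G_1,\ldots,G_n$ of a finite group $G$ provide such variables: draw $X$ uniformly from $G$ and let $X_i$ be the coset $XG_i$. With the notation $G_\Ac=\bigcap_{i\in\Ac}G_i$, one has \cite{CY}
\[
h(\Ac)=\log\,[G:G_\Ac].
\]
In particular, mutual information measures the size of a product set:
\begin{equation}\label{eq:mi}
I(X_a;X_b)=\log\frac{|G|}{|G_aG_b|},\qquad
I(X_a;X_b|X_c)=\log\frac{|G_c|}{|G_{ac}G_{bc}|}.
\end{equation}

In the same way, subspaces $W_1,\ldots,W_n$ of a finite dimensional vector space have a \emph{rank vector} $\rho(\Ac)=\codim W_\Ac$, which is the rank of the sum of their annihilators. A \emph{linear rank inequality} is an inequality $\sum_\Ac c_\Ac\rho(\Ac)\geq0$ valid for all rank vectors over all fields. The group $G$ \emph{satisfies} it if $\sum_\Ac c_\Ac h(\Ac)\geq 0$ for every choice of subgroups, and is a \emph{violator} otherwise.

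For $n=4$, all linear rank inequalities follow from those of Shannon and from the Ingleton inequality \cite{HRSV}, which for groups reads
\begin{equation}\label{eq:ing}
|G_{12}||G_{13}||G_{14}||G_{23}||G_{24}| \leq |G_1||G_2||G_{34}||G_{123}||G_{124}|.
\end{equation}
Its smallest violator is $S_5$ \cite{MH}, and there are solvable \cite{BN} and even supersolvable \cite{Craven} violators. Craven \cite{Craven} proved that metacyclic groups satisfy (\ref{eq:ing}). This had been stated in \cite{SO}, with a gap in the proof.

For $n=5$, Dougherty, Freiling and Zeger \cite{DFZ} completed the list with 24 inequalities, the first of which is
\begin{equation}\label{eq:dfz}
I(X_1;X_2) \leq I(X_1;X_2|X_3)+I(X_1;X_2|X_4)+I(X_3;X_4|X_5)+I(X_1;X_5).
\end{equation}
Markin, Thomas and Oggier \cite{MTO} proved that the first ten hold in groups of order $pq$. They obtained partial results for the order $p^2q$, and showed, with a numerical check, that the least order of a violator of these ten is $24$, attained by $S_4$.

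For larger $n$, new inequalities keep appearing \cite{DFZ}, so they cannot be examined one at a time. One may instead try to reproduce the entropy vectors of $G$ in an abelian group. This is possible for dihedral, quasi-dihedral and dicyclic $2$-groups \cite{TMO}, and for $p$-groups of class less than $p$ \cite{Paajanen}. It is impossible when $G$ is not nilpotent, already for $n=2$ \cite{TMO}.

In this paper, we approximate entropy vectors by nonnegative combinations of rank vectors. This treats all inequalities and all $n$ together, and does not require nilpotency. Section \ref{sec:rank} contains the general tools.

In Section \ref{sec:ext}, we consider groups having a normal subgroup $E\times C$ with cyclic quotient, where $E$ is elementary abelian and $C$ is cyclic of coprime order. We give a condition on the action on $E$ under which all linear rank inequalities hold. The condition is vacuous for metacyclic groups, so Craven's theorem extends from (\ref{eq:ing}) to every linear rank inequality.

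In Section \ref{sec:orders}, we prove that all linear rank inequalities hold in every group whose order is squarefree or divides $p^2q^2$ or $p^4$. This contains the result of \cite{MTO} on the order $pq$, and settles the order $p^2q$.

In Section \ref{sec:viol}, we show that the condition of Section \ref{sec:ext} is also necessary, and that every other pattern of prime exponents admits a violator for suitable primes. We also decide which of the affine groups $AGL_1(\FF_{p^k})$ are violators, and prove that $S_4$ is the only violator of order less than $32$. No proof uses a computer.

\section{Rank Inequalities as Group Inequalities}
\label{sec:rank}

All groups are finite, and a subscript $\Ac$ on a family of subgroups or subspaces denotes intersection. The standard group theory that we use is in \cite{Robinson}.

\begin{defn}
A group $G$ is \emph{linearizable in characteristic $p$} if, for every $n$ and all subgroups $G_1,\ldots,G_n$, the entropy vector lies in the closed convex cone generated by the rank vectors over $\overline{\FF}_p$. It is \emph{linearizable} if this holds for some $p$.
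\end{defn}

A linearizable group satisfies all linear rank inequalities. Taking preimages shows that each entropy vector of a quotient of $G$ is an entropy vector of $G$. Hence quotients of linearizable groups are linearizable, and $G$ violates every inequality that one of its quotients violates.

\begin{exmp}\rm
In a nonabelian group of order $pq$, with $p<q$, distinct subgroups of order $p$ have $h(\Ac)=\min(|\Ac|,2)\log p+\log(q/p)$. This is a positive combination of two rank vectors, that of distinct lines in a plane and that of the zero subspace of a line, repeated.
\end{exmp}

To construct rank vectors, we use Rado's theorem \cite{Rado} in the following form: finitely many subspaces have linearly independent representatives, one from each, if and only if any $k$ of them span a space of dimension at least $k$, for every $k$. We need to apply it to several families at once.

\begin{lem}\label{lem:rado}
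Let $P_t$, $t\in\Bc$, be finitely many finite dimensional spaces over an infinite field. For each $\Ac$ in a finite set, let $\Bc_\Ac\subseteq\Bc$ and let $f_{\Ac,t}:P_t\to R_\Ac$, $t\in\Bc_\Ac$, be linear maps such that
\[
\dim\sum_{t\in\Bc'}f_{\Ac,t}(P_t)\geq|\Bc'|\quad\text{for all }\Bc'\subseteq\Bc_\Ac.
\]
Then there are $u(t)\in P_t$ such that, for every $\Ac$, the vectors $f_{\Ac,t}(u(t))$, $t\in\Bc_\Ac$, are linearly independent.
\end{lem}
\begin{proof}
For each $\Ac$, the suitable choices form a Zariski open subset of $\prod_tP_t$, which is nonempty by Rado's theorem. Over an infinite field, finitely many such subsets have a common point.
\end{proof}

To construct violations, we use the tree inequalities of \cite[Theorem 3]{DFZ}. The next lemma is their group form, and we include the short argument.

\begin{lem}\label{lem:chain}
Suppose that for each $j\geq3$ there are $a,b<j$, possibly equal, with $G_j=G_{aj}G_{bj}$. If $|G_rG_s|>|G_1G_2|$ for some $r,s$, then $G_1,\ldots,G_n$ violate a linear rank inequality.
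\end{lem}
\begin{proof}
Put $\beta_1=\beta_2=0$ and $\beta_j=\beta_a+\beta_b+I(X_a;X_b|X_j)$, with the indices $a,b$ attached to $j$. For subspaces $W_i$ of $W$, the term $I(X_a;X_b|X_j)$ is the codimension of $W_{aj}+W_{bj}$ in $W_j$. By induction, the image of $W_j$ in $W/(W_1+W_2)$ has dimension at most $\beta_j$. Since $I(X_r;X_s)=\codim(W_r+W_s)$, it follows that
\[
I(X_1;X_2)\leq I(X_r;X_s)+\beta_r+\beta_s
\]
is a linear rank inequality. For the given subgroups, (\ref{eq:mi}) shows that all $\beta_j$ vanish and that $I(X_1;X_2)>I(X_r;X_s)$.
\end{proof}

\section{Groups with a Cyclic Quotient}
\label{sec:ext}

Throughout this section we assume the following.
\begin{enumerate}
\item[(H)] The group $G$ has a normal subgroup $V=E\times C$ such that $K=G/V$ is cyclic, $E$ is an elementary abelian $p$-group, $C$ is cyclic, and $\gcd(|E|,|C|)=1$.
\end{enumerate}
We write $V$ additively. We allow $E=0$, in which case $p$ is any prime. Both $E$ and $C$ are normal in $G$, and $K$ acts on them by conjugation. Call an element \emph{primary} if its order is a prime power. For $D\leq K$ and $x\in E$, let $Dx$ be the orbit of $x$ and put
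\[
U(D,x)=\spn_{\FF_p}\{gx-x:\ g\in D\text{ primary}\}.
\]
The criterion is as follows.
\begin{enumerate}
\item[(R)] We have $|U(D,x)|\geq|Dx|$ for all $x\in E$ and all $D\leq K$ of order prime to $p$.
\end{enumerate}

First we describe intersections of subgroups. Recall that a \emph{cocycle} from a group $D$ to a $D$-module is a map with $z(gg')=z(g)+gz(g')$. Its kernel $\{g:z(g)=0\}$ is the stabilizer of $0$ for the action $u\mapsto gu+z(g)$. It is therefore a subgroup, of index $|z(D)|$.

Fix $G_1,\ldots,G_n\leq G$. Let $\pi:G\to K$ be the projection, $K_i=\pi(G_i)$, and $V_i=G_i\cap V$. By coprimality, $V_i=E_i\times C_i$ with $E_i\leq E$ and $C_i\leq C$. We have
\begin{equation}\label{eq:h}
h(\Ac)=\log\,[V:V_\Ac]+\log\,[K:\pi(G_\Ac)].
\end{equation}
Choose a lift $s(g)\in G$ of each $g\in K$. For $g\in K_i$, choose
\[
y_i(g)=(e_i(g),c_i(g))\in E\times C\quad\text{with}\quad y_i(g)s(g)\in G_i.
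\]
Let $\Delta$ denote the image of the diagonal, and put
\begin{equation}\label{eq:Q}
Q_\Ac=\Big(\bigoplus_{i\in\Ac}V/V_i\Big)\Big/\Delta.
\end{equation}
This is a $K_\Ac$-module, since $V_i$ is $K_i$-invariant. For $g\in K_\Ac$, let $z(g)\in Q_\Ac$ be the class of $(y_i(g))_{i\in\Ac}$. The decomposition of $V$ gives $Q_\Ac=Q^E_\Ac\oplus Q^C_\Ac$ and $z=(z^E,z^C)$. The set $\Ac$ is fixed in the next three lemmas.

\begin{lem}\label{lem:cocycle}
The map $z$ is a cocycle with kernel $\pi(G_\Ac)$.
\end{lem}
\begin{proof}
Write $s(g)s(g')=v\,s(gg')$ with $v\in V$. Multiplying in $G_i$ gives
\[
y_i(gg')\equiv y_i(g)+gy_i(g')+v \pmod{V_i}.
\]
As $v$ does not depend on $i$, it vanishes in $Q_\Ac$. Next, $z(g)=0$ means that the cosets $y_i(g)+V_i$, $i\in\Ac$, have a common point, that is, that $g$ lifts to $G_\Ac$.
\end{proof}

We now bound the number of values taken by each component of $z$.

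\begin{lem}\label{lem:E}
Assume \textup{(R)}. Let $D\leq K_\Ac$, and let $U$ be the span of the $z^E(g)$ with $g\in D$ primary. Then $|z^E(D)|\leq|U|$.
\end{lem}
\begin{proof}
Write $D=P\times D'$, with $P$ the Sylow $p$-subgroup. The kernel of $z^E$ in $D$ decomposes accordingly, so $|z^E(D)|=|z^E(P)||z^E(D')|$. Let $U'$ be spanned by the $z^E(g)$ with $g\in D'$ primary, and $U''$ by $z^E(P)$. Then $U=U'+U''$ and $|U''|\geq|z^E(P)|$. It suffices to show that $|U'|\geq|z^E(D')|$ and $U'\cap U''=0$.

Put $x=-|D'|^{-1}\sum_{g\in D'}z^E(g)$. Summing the cocycle identity over $g'\in D'$ gives $z^E(g)=gx-x$ for $g\in D'$. The algebra $\FF_p[D']$ is a product of fields, so the cyclic module $\FF_p[D']x$ is a direct sum of pairwise nonisomorphic simple modules. Each of them occurs in $E$, because $Q^E_\Ac$ is a quotient of a power of $E$. Hence $\FF_p[D']x$ embeds in $E$, and (R) gives $|U'|\geq|D'x|=|z^E(D')|$.

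For $a\in P$ and $g\in D'$, the equality $z^E(ag)=z^E(ga)$ reads
\[
(g-1)z^E(a)=(a-1)(g-1)x.
\]
Thus $z^E(a)-(a-1)x$ is fixed by $D'$, and is killed by $\varepsilon=1-|D'|^{-1}\sum_{g\in D'}g$. Let $u\in U'\cap U''$. Since $u\in U'$, we have $u=\varepsilon u$ and $u=\alpha x$ with $\alpha\in\FF_p[D']$. Since $u\in U''$, we have $\varepsilon u=\nu x$, where $\nu$ is a linear combination of the elements $\varepsilon(a-1)$, $a\in P$. The algebra $\FF_p[D]$ is commutative and $\nu$ is nilpotent, so $\alpha^kx=\nu^kx=0$ for large $k$. In a product of fields, $\alpha$ is a multiple of $\alpha^k$. Therefore $u=0$.
\end{proof}

Identify $C$ with $\ZZ/N\ZZ$ and put $N_i=[C:C_i]$. From now on $d$ ranges over the prime powers greater than $1$ that divide $N$. Let $\ell(d)$ be the prime dividing $d$, and let $\Ac_d=\{i\in\Ac:\ d\mid N_i\}$. We say that $g\in K_\Ac$ \emph{splits} $d$ if the residues $c_i(g)\bmod d$, $i\in\Ac_d$, are not all equal. If $z^C(g)=0$, then $g$ splits no $d$.

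\begin{lem}\label{lem:C}
Let $D\leq K_\Ac$, and let $\Sigma$ be the set of those $d$ that are split by a primary element of $D$. Then $|z^C(D)|\leq\prod_{d\in\Sigma}\ell(d)$.
\end{lem}
\begin{proof}
Let $g$ generate $D$. It acts on $C$, hence on $Q^C_\Ac$, as multiplication by an integer. By the cocycle identity, $z^C(D)$ consists of multiples of $z^C(g)$. It is thus enough to show that $k=\prod_{d\in\Sigma}\ell(d)$ annihilates $z^C(g)$.

The elements that do not split $d$ form a subgroup, namely the kernel of the induced cocycle with values in $(\ZZ/d\ZZ)^{\Ac_d}/\Delta$. As $D$ is generated by primary elements, every $d$ split by $g$ belongs to $\Sigma$.

Take $i,j\in\Ac$ and a prime $\ell$. Let $\ell^b$ be the exact power of $\ell$ dividing $\gcd(N_i,N_j)$, and let $a\leq b$ be maximal with $c_i(g)\equiv c_j(g)\pmod{\ell^a}$. Then $g$ splits $\ell^{a+1},\ldots,\ell^b$, so $\ell^{b-a}$ divides $k$. Hence $kc_i(g)\equiv kc_j(g)$ modulo $\gcd(N_i,N_j)$ for all $i,j\in\Ac$. By the Chinese remainder theorem, the cosets $kc_i(g)+C_i$ have a common point, that is, $kz^C(g)=0$.
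\end{proof}

These bounds are what Rado's theorem requires in the construction below.

\begin{prop}\label{prop:main}
If \textup{(H)} and \textup{(R)} hold, then $G$ is linearizable in characteristic $p$.
\end{prop}
\begin{proof}
Let $F=\overline{\FF}_p$ and let $M$ be a positive integer. We construct subspaces $W_i$ over $F$ with $\codim W_\Ac=Mh(\Ac)+O(1)$, where the error is bounded independently of $M$. Dividing by $M$ and letting $M\to\infty$ then proves the proposition.

{\bf A model for $V$.} Let $m=\lceil M\log p\rceil$, and let $Y^{(d)}$ be an $F$-space of dimension $\lceil M\log\ell(d)\rceil$. With tensor products over $\FF_p$, put
\[
Y=(E\otimes F^m)\oplus\bigoplus_dY^{(d)},\qquad
Y_i=(E_i\otimes F^m)\oplus\bigoplus_{d\nmid N_i}Y^{(d)}.
\]
The index $[C:C_\Ac]$ is the least common multiple of the $N_i$, $i\in\Ac$, which is the product of the $\ell(d)$ with $\Ac_d\neq\emptyset$. Hence
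\begin{equation}\label{eq:Y}
\codim Y_\Ac=M\log\,[V:V_\Ac]+O(1).
\end{equation}
The analogue of (\ref{eq:Q}) is
\begin{equation}\label{eq:R}
R_\Ac=\Big(\bigoplus_{i\in\Ac}Y/Y_i\Big)\Big/\Delta
=(Q^E_\Ac\otimes F^m)\oplus\bigoplus_d\big((Y^{(d)})^{\Ac_d}/\Delta\big).
\end{equation}

{\bf A model for $K$.} Let $\Lc$ be the set of nontrivial subgroups of $K$ of prime power order, and let $\ell(L)$ be the prime dividing $|L|$. Since $K$ is cyclic,
\begin{equation}\label{eq:levels}
\log|D|=\sum_{L\in\Lc,\ L\leq D}\log\ell(L)\quad\text{for every }D\leq K.
\end{equation}
Let $T$ be the $F$-space whose basis $\Bc$ is a disjoint union of sets $\Bc(L)$, $L\in\Lc$, with $|\Bc(L)|=\lfloor M\log\ell(L)\rfloor$.

{\bf Joining the two models.} For $L\in\Lc$, consider families $(u_i)$ of vectors of $Y$, indexed by those $i$ with $L\leq K_i$. Let $P_L$ be the space spanned by the following families, for all $g\in L$:
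\begin{enumerate}
\item[(i)] $u_i=e_i(g)\otimes\xi$, where $\xi\in F^m$;
\item[(ii)] $u_i=\xi$ if $c_i(g)\equiv a\pmod d$, and $u_i=0$ otherwise, where $d$, the residue $a$, and $\xi\in Y^{(d)}$ are arbitrary.
\end{enumerate}
For $L\leq K_\Ac$, let $O_{\Ac,L}$ be the image of the natural map $P_L\to R_\Ac$. If $L\leq\pi(G_\Ac)$, then every $g\in L$ has $z^E(g)=0$ and splits no $d$, by Lemma \ref{lem:cocycle}. Thus
\begin{equation}\label{eq:zero}
O_{\Ac,L}=0\quad\text{for }L\leq\pi(G_\Ac).
\end{equation}

\begin{claim}\label{claim:hall}
Let $\Sc\subseteq\Lc$ consist of subgroups of $K_\Ac$ that are not contained in $\pi(G_\Ac)$. Then $O=\sum_{L\in\Sc}O_{\Ac,L}$ has dimension at least $\sum_{L\in\Sc}|\Bc(L)|$.
\end{claim}

Let $D$ be the subgroup generated by $\Sc$. Its nontrivial Sylow subgroups belong to $\Sc$, because the subgroups of a cyclic group of prime power order form a chain. Take $U$ and $\Sigma$ as in Lemmas \ref{lem:E} and \ref{lem:C}. The families (i) show that $O$ contains $U\otimes F^m$.

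If $d\in\Sigma$, choose a primary $g\in D$ that splits $d$, and let $a$ be one of the residues $c_i(g)$, $i\in\Ac_d$. For every $\xi\neq0$, the family (ii) is not constant on $\Ac_d$. So $O$ contains a subspace of dimension $\dim Y^{(d)}$ in the summand of (\ref{eq:R}) indexed by $d$. By Lemmas \ref{lem:E}, \ref{lem:C} and \ref{lem:cocycle},
\begin{align*}
\dim O&\geq M\log|U|+M\sum_{d\in\Sigma}\log\ell(d)
\geq M\log\big(|z^E(D)||z^C(D)|\big)\\
&\geq M\log|z(D)|=M\log\,[D:D\cap\pi(G_\Ac)].
\end{align*}
By (\ref{eq:levels}), the last quantity is at least $M\sum_{L\in\Sc}\log\ell(L)$. The claim follows.

Now apply Lemma \ref{lem:rado}, with $P_t=P_L$ for $t\in\Bc(L)$, and with $\Bc_\Ac$ the union of the $\Bc(L)$ such that $L\leq K_\Ac$ and $L\not\leq\pi(G_\Ac)$. Its hypothesis holds by Claim \ref{claim:hall}. We obtain families $u(t)=(u_i(t))$, and we define subspaces of $Y\oplus T$ by
\[
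W_i=Y_i+\spn\{(u_i(t),t):\ t\in\Bc(L),\ L\leq K_i\}.
\]

{\bf The intersections.} We have $W_i\cap Y=Y_i$, so $W_\Ac\cap Y=Y_\Ac$. Extend each $u_i$ linearly. A vector $t\in T$ lies in the projection of $W_\Ac$ if and only if it is in the span of the $\Bc(L)$ with $L\leq K_\Ac$, and the cosets $u_i(t)+Y_i$, $i\in\Ac$, have a common point. The second condition says that the class of $(u_i(t))_{i\in\Ac}$ in $R_\Ac$ is zero.

This class vanishes for $t\in\Bc(L)$ with $L\leq\pi(G_\Ac)$, by (\ref{eq:zero}). The classes for $t\in\Bc_\Ac$ are independent, by the choice of $u$. So the projection of $W_\Ac$ is the span of the $\Bc(L)$ with $L\leq\pi(G_\Ac)$. By (\ref{eq:levels}), its codimension in $T$ is $M\log\,[K:\pi(G_\Ac)]+O(1)$. Adding (\ref{eq:Y}) and comparing with (\ref{eq:h}) gives $\codim W_\Ac=Mh(\Ac)+O(1)$.
\end{proof}

\begin{cor}\label{cor:main}
The following groups are linearizable, and so satisfy all linear rank inequalities:
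\begin{enumerate}
\item metacyclic groups, which are linearizable in every characteristic;
\item groups satisfying \textup{(H)} with $K$ of prime power order;
\item supersolvable groups satisfying \textup{(H)}.
\end{enumerate}
\end{cor}
\begin{proof}
In the first case take $E=0$. In the second, $U(D,x)$ contains the set $Dx-x$. In the third, the chief factors of $G$ in $E$ have order $p$, so by Maschke's theorem a subgroup $D\leq K$ of order prime to $p$ acts diagonally in some basis of $E$. As $D$ is cyclic, $|Dx|\leq p-1$, while $U(D,x)\neq0$ unless $|Dx|=1$. Thus (R) holds in each case.
\end{proof}

\section{Groups of Order $p^2q^2$ and $p^4$}
\label{sec:orders}

Let $p,q$ be distinct primes. Two types of groups of these orders need an argument beyond Corollary \ref{cor:main}, and we treat them first.

\begin{lem}\label{lem:torus}
Let $\omega\in\FF_p^*$ have order $q$, and let $S$ be the group of diagonal $2\times2$ matrices with diagonal entries in $\langle\omega\rangle$. Then $G=\FF_p^2\rtimes S$ is linearizable.
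\end{lem}
\begin{proof}
We imitate the passage to a Lie algebra. Let $V=\FF_p^2$, and let $T$ be the algebra of diagonal $2\times2$ matrices over $\FF_p$. Attach a subspace $T(B)$ to each $B\leq S$ by setting $T(1)=0$, $T(S)=T$ and, for $0\leq b<q$,
\[
T(\langle\diag(\omega,\omega^b)\rangle)=\FF_p\diag(1,b),\qquad
T(\langle\diag(1,\omega)\rangle)=\FF_p\diag(0,1).
\]
These lines are distinct because $q<p$. Hence $T(B\cap B')=T(B)\cap T(B')$ and $\dim T(B)=\log_q|B|$.

Write $(v,g)\in G$ for the map $u\mapsto gu+v$. Let $V_i=G_i\cap V$, and let $S_i$ be the image of $G_i$ in $S$. A Sylow $q$-subgroup of $G_i$ is conjugate into $S$, so it fixes a point $x_i\in V$. Therefore
\[
G_i=\{(v,g):\ g\in S_i,\ v\in(1-g)x_i+V_i\}.
\]
Define subspaces of $V\oplus T$ by
\[
W_i=\{(v,t):\ t\in T(S_i),\ v\in tx_i+V_i\}.
\]

Fix $\Ac$, and let $\Lambda$ be the algebra spanned by $S_\Ac$. It is either the scalars or $T$, and in both cases it contains $T(S_\Ac)$. The space $Q_\Ac$ defined by (\ref{eq:Q}) is a $\Lambda$-module. Let $\bar x$ be the class of $(x_i)_{i\in\Ac}$ in it. Then $g\in S_\Ac$ lifts to $G_\Ac$ exactly when $(1-g)\bar x=0$, and $t\in T(S_\Ac)$ lifts to $W_\Ac$ exactly when $t\bar x=0$.

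The annihilator of $\bar x$ in $\Lambda$ is $\Lambda\cap J$ for one of the four ideals $J$ of $T$. For each of these ideals, $B=\{g\in S:1-g\in J\}$ is a subgroup with $T(B)=J$. So $G_\Ac$ projects onto $S_\Ac\cap B$, and $W_\Ac$ projects onto $T(S_\Ac\cap B)$. Both meet $V$ in $V_\Ac$. It follows that
\[
h(\Ac)=\log q\cdot\codim_{V\oplus T}W_\Ac+\log(p/q)\cdot\codim_VV_\Ac,
\]
which is a positive combination of rank vectors.
\end{proof}

\begin{lem}\label{lem:digits}
A group $G$ having a normal subgroup $V\cong\ZZ/p^2\ZZ\times\ZZ/p\ZZ$ of index $p$ is linearizable.
\end{lem}
\begin{proof}
Define a bijection $\phi:V\to\FF_p^3$ by $\phi(a+pb,c)=(a,b,c)$, where $0\leq a,b,c<p$. We claim that for every $U\leq V$ the set $\phi(U)$ is a subspace, and that $\phi(y+U)=\phi(y)+\phi(U)$ for all $y\in V$. If $pU=0$, this holds because $\phi(y+u)=\phi(y)+\phi(u)$ whenever $pu=0$. Otherwise $U$ contains $pV$, and it holds because $\phi$ turns the quotient map $V\to V/pV$ into the linear map $(a,b,c)\mapsto(a,c)$.

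Fix $g\in G\setminus V$ and put $V_i=G_i\cap V$. We define subspaces of $\FF_p^3\oplus\FF_p$. If $G_i\leq V$, let $W_i=\phi(V_i)$. Otherwise choose $y_i\in V$ with $y_ig\in G_i$, and let $W_i=\phi(V_i)+\FF_p(\phi(y_i),1)$.

Both $|G_\Ac|$ and $|W_\Ac|$ equal $p|V_\Ac|$ if no $G_i$, $i\in\Ac$, lies in $V$ and the cosets $y_i+V_i$, $i\in\Ac$, have a common point. In all other cases both equal $|V_\Ac|$. Hence $h(\Ac)=\log p\cdot\codim W_\Ac$.
\end{proof}

We can now prove the main result on orders.

\begin{prop}\label{prop:orders}
If $|G|$ is squarefree, or divides $p^2q^2$ or $p^4$, then $G$ is linearizable. In particular, $G$ satisfies every linear rank inequality, in any number of subgroups.
\end{prop}
\begin{proof}
A group of squarefree order has cyclic Sylow subgroups, so it is metacyclic \cite[10.1.10]{Robinson} and Corollary \ref{cor:main} applies. In the other cases we may assume that $|G|$ equals $p^2q^2$ or $p^4$, since $G$ is a quotient of its direct product with any cyclic group.

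{\bf Case $|G|=p^2q^2$.} Some Sylow subgroup is normal. Indeed, if $p>q$ and a Sylow $p$-subgroup is not normal, then it has $q^2$ conjugates. It is then abelian and self-normalizing, so it has a normal complement by Burnside's transfer theorem. Renaming the primes if necessary, write $G=P\rtimes S$ with $|P|=p^2$ and $|S|=q^2$.

If $S$ is cyclic, take $V=P$. If $S$ is not cyclic and has a subgroup $S_0$ of order $q$ that centralizes $P$, take $V=P\times S_0$. In both cases (H) holds, with $E=0$ if $P$ is cyclic and $E=P$ otherwise, and $G/V$ is a $q$-group. So Corollary \ref{cor:main} applies.

In the remaining case, $S$ is not cyclic and acts faithfully on $P$. The automorphism group of $\ZZ/p^2\ZZ$ is cyclic, so $P\cong\FF_p^2$. An abelian group with a faithful irreducible representation is cyclic, so $S$ is diagonalizable by Maschke's theorem. Thus $G$ is the group of Lemma \ref{lem:torus}.

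{\bf Case $|G|=p^4$.} Let $A$ be a normal subgroup of order $p^2$. As $p^2$ does not divide $|\mathrm{Aut}(A)|$, the centralizer of $A$ has index at most $p$. It therefore contains a subgroup $V\geq A$ of order $p^3$, which is abelian and normal in $G$. If $V$ is cyclic or elementary abelian, apply Corollary \ref{cor:main}. Otherwise apply Lemma \ref{lem:digits}.
\end{proof}

\section{Group Violations}
\label{sec:viol}

\subsection{Violations by Affine Groups} We begin with the converse of Proposition \ref{prop:main}.

\begin{prop}\label{prop:iff}
A group as in \textup{(H)} satisfies all linear rank inequalities if and only if \textup{(R)} holds.
\end{prop}
\begin{proof}
It remains to find a violation when $|U(D,x)|<|Dx|$ for some $x$ and some $D$ of order prime to $p$. By the Schur--Zassenhaus theorem, $G/C$ contains $E\rtimes D$. For $B\leq D$, let $B^*=\{(x-gx,g):g\in B\}$ be the conjugate of $B$ by $x$. Let $D_1,\ldots,D_k$ be the nontrivial Sylow subgroups of $D$. The subspace $U_j=U(D_j,x)$ is $D_j$-invariant, so $U_jD_j$ is a subgroup, and it contains $D_j^*$. Take
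\[
G_1=D,\quad G_2=U(D,x),\quad G_{2+j}=U_jD_j,\quad G_{2+k+j}=(D_1\cdots D_j)^*
\]
for $1\leq j\leq k$. Each $G_{2+j}$ is the product of $U_j\leq G_2$ and $D_j\leq G_1$. Each $G_{2+k+j}$ is the product of $(D_1\cdots D_{j-1})^*$ and $D_j^*\leq G_{2+j}$. Finally, $D\cap D^*$ is the stabilizer of $x$ in $D$, so
\[
|G_1G_{2+2k}|=|D||Dx|>|D||U(D,x)|=|G_1G_2|.
\]
By Lemma \ref{lem:chain}, $G/C$ is a violator, and hence so is $G$.
\end{proof}

Both alternatives occur among the groups $AGL_1(\FF_{p^k})$ of maps $u\mapsto gu+v$, where $g\in\FF_{p^k}^*$ and $v\in\FF_{p^k}$.

\begin{prop}
The group $AGL_1(\FF_{p^k})$ satisfies all linear rank inequalities if $k$ has at most one prime divisor. Otherwise it violates the Ingleton inequality.
\end{prop}
\begin{proof}
Here (H) holds with $V=E=\FF_{p^k}$ and $K=E^*$. Suppose that $k$ has at most one prime divisor, so that the subfields of $E$ form a chain. To check (R) we may assume $x\neq0$ and $D\neq1$. Among the nontrivial Sylow subgroups of $D$, let $D_1$ generate the largest subfield $E'$. Then $D\subseteq E'$. The elements $g-1$, $g\in D_1$, span a nonzero ideal of $E'$, hence all of $E'$. So $U(D,x)\supseteq E'x\supseteq Dx$.

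Now let $a,b$ be distinct primes dividing $k$. Take $G_1=AGL_1(\FF_{p^a})$ and $G_2=AGL_1(\FF_{p^b})$, and let $G_3,G_4$ be the stabilizers of $0$ and $1$. Then
\begin{gather*}
|G_{12}|=p(p-1),\quad |G_{13}|=|G_{14}|=p^a-1,\quad |G_{23}|=|G_{24}|=p^b-1,\\
|G_{123}|=|G_{124}|=p-1,\quad |G_{34}|=1.
\end{gather*}
The left side of (\ref{eq:ing}) divided by the right side is $(1-p^{-a})(1-p^{-b})/(1-p^{-1})$. This exceeds $1$, since $p^{-a}+p^{-b}\leq p^{-2}+p^{-3}<p^{-1}$.
\end{proof}

\subsection{Violators of Order $6p^2$ and $32$} The violation of (\ref{eq:dfz}) by $S_4$ found in \cite{MTO} is the case $p=2$ of the following family.

\begin{prop}\label{prop:6p2}
Let $p\neq3$ be a prime, and let $S_3$ permute the coordinates of $E=\{u\in\FF_p^3:u_1+u_2+u_3=0\}$. Then $G=E\rtimes S_3$ violates \textup{(\ref{eq:dfz})}.
\end{prop}
\begin{proof}
Let $G$ act on $E$ by affine maps, and let $G_1,G_2$ be the stabilizers of $0$ and $x=(1,1,-2)$. Take
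\[
G_3=\langle(1,0,-1)\rangle\rtimes\langle(1\,3)\rangle,\quad
G_4=\langle(0,1,-1)\rangle\rtimes\langle(2\,3)\rangle,\quad G_5=E.
\]
As $p\neq3$, we have $G_{12}=\langle(1\,2)\rangle$, so $|G_1G_2|=18$. The vector $x-(1\,3)x=3(1,0,-1)$ is a nonzero element of $G_3$, so $G_{13}$ and $G_{23}$ are distinct subgroups of order $2$. The same holds for $G_{14}$ and $G_{24}$. Also $G_{35}G_{45}=G_5$ and $G_1G_5=G$. By (\ref{eq:mi}), inequality (\ref{eq:dfz}) becomes $p^2/3\leq(2p/4)^2$, which is false.
\end{proof}

In the next proof, $G_1,\ldots,G_6$ come from the rows and columns of the Mermin--Peres square \cite{Mermin}.

\begin{prop}\label{prop:32}
The extraspecial group $2^{1+4}_+$, of order $32$, violates a linear rank inequality in seven subgroups.
\end{prop}
\begin{proof}
The group is generated by involutions $a_1,a_2,b_1,b_2$ and a central involution $-1$. One has $b_ia_i=-a_ib_i$, and all other pairs of generators commute. Each element is uniquely of the form $\pm a_1^ia_2^jb_1^kb_2^l$ with exponents in $\{0,1\}$. Take the subgroups of order $4$
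\[
\begin{array}{lll}
G_1=\langle a_1,a_2\rangle,&G_3=\langle a_1,b_2\rangle,&G_5=\langle a_1b_2,a_2b_1\rangle,\\
G_2=\langle b_1,b_2\rangle,&G_4=\langle a_2,b_1\rangle,&G_6=\langle a_1a_2,b_1b_2\rangle,
\end{array}
\]
and let $G_7$ be the subgroup of order $16$ on which $i+j+k+l$ is even. Then $G_r=G_{1r}G_{2r}$ for $r=3,4,6$, and $G_5=G_{35}G_{45}$. The third involution of $G_5$ is $-a_1a_2b_1b_2$, while that of $G_6$ is $a_1a_2b_1b_2$. Thus $G_{56}=1$, and since $G_5,G_6\leq G_7$ we get $G_7=G_5G_6$. As $|G_1G_7|=32>16=|G_1G_2|$, Lemma \ref{lem:chain} applies.
\end{proof}

These examples show that Proposition \ref{prop:orders} is the best possible statement in terms of the exponents of the order.

\begin{cor}\label{cor:pattern}
Let $m_1\geq\cdots\geq m_k\geq1$. The following are equivalent:
\begin{enumerate}
\item for all distinct primes $p_1,\ldots,p_k$, every group of order $p_1^{m_1}\cdots p_k^{m_k}$ satisfies all linear rank inequalities;
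\item $m_1=1$, or $k=2$ and $m_1=2$, or $k=1$ and $m_1\leq4$.
\end{enumerate}
For $k\geq2$, the equivalence remains true if only \textup{(\ref{eq:dfz})} is required in the first condition.
\end{cor}
\begin{proof}
The second condition implies the first by Proposition \ref{prop:orders}. If the second fails, there are three cases. If $k=1$ and $m_1\geq5$, start from $2^{1+4}_+$. If $k\geq2$ and $m_1\geq3$, start from the group of order $2^3\cdot3$ in Proposition \ref{prop:6p2}. If $k\geq3$ and $m_1=2$, start from the group of order $5^2\cdot2\cdot3$ in the same proposition. The direct product with a suitable cyclic group has the required exponents and violates the same inequality.
\end{proof}

\begin{rem}\rm
Corollary \ref{cor:pattern} classifies patterns of exponents. It does not determine every individual order at which a violator exists.
\end{rem}

\subsection{Smallest Violators} Finally, $S_4$ remains the smallest violator when all linear rank inequalities are allowed. The bound $32$ below is sharp, by Proposition \ref{prop:32}.

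\begin{cor}
Up to isomorphism, $S_4$ is the only group of order less than $32$ that violates a linear rank inequality.
\end{cor}
\begin{proof}
Proposition \ref{prop:orders} covers every order below $32$ except $24$. Let $|G|=24$. If the Sylow $3$-subgroup $C$ is normal, its centralizer has index at most $2$ and contains a subgroup $S$ of order $4$. Then Corollary \ref{cor:main} applies with $V=S\times C$. Otherwise, by the classification of groups of order $24$, $G$ is $S_4$, $A_4\times\ZZ/2\ZZ$ or $SL_2(\FF_3)$. The first is a violator. The second has an elementary abelian normal subgroup of index $3$, so Corollary \ref{cor:main} applies again.

Let $G=SL_2(\FF_3)$ and $Z=\{\pm1\}$, and use bars for images in $G/Z\cong A_4$. We claim that $\overline{G_\Ac}=\bigcap_{i\in\Ac}\overline{G_i}$. This is clear if each $G_i$, $i\in\Ac$, contains $Z$. If not, one of them has odd order, because $-1$ is the only involution of $G$. An element of the intersection then has a lift $g$ of odd order. Each $G_i$, $i\in\Ac$, contains $g$ or $-g$, hence $g^2$, hence $g$. This proves the claim, and gives
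\[
h(\Ac)=\log\Big[\overline{G}:\bigcap_{i\in\Ac}\overline{G_i}\Big]+\log\,[Z:Z\cap G_\Ac].
\]
The two terms are entropy vectors of groups of orders $12$ and $2$, so both satisfy all linear rank inequalities by Proposition \ref{prop:orders}.
\end{proof}

\end{document}
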